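\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}

\title{A short proof of geometric ergodicity for the Random Walk Metropolis with position-dependent proposal variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the Metropolis--Hastings algorithm on $\R$ whose proposal is Gaussian, centred at the current state $x$, with variance proportional to $|x|^\gamma$ in the tails. Livingstone's theorem states that the chain is geometrically ergodic for targets decaying like $e^{-a|x|^\beta}$ or faster, provided that $2(1-\beta)<\gamma<2$, with $\gamma=0$ also allowed when $\beta=1$. We prove this from the inequality $\min(1,u)\leq\sqrt{u}$ and one application of Fatou's lemma. Exponential and heavier tails are treated together, and the boundary value $\gamma=2(1-\beta)$ is included at no extra cost. A similar argument shows that $\gamma=2$ gives geometric ergodicity for polynomial tails, whatever the step size.
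\end{abstract}

\section{Introduction}

The Metropolis--Hastings algorithm \cite{metropolis,hastings} explores a distribution $\pi(\cdot)$ by proposing moves and accepting or rejecting them. A basic question is whether the resulting Markov chain approaches $\pi(\cdot)$ at a \emph{geometric} rate. For the \emph{Random Walk Metropolis} (RWM) on the real line, Mengersen \& Tweedie \cite{mengersen} showed that, roughly speaking, it does so exactly when the tails of the target are no heavier than exponential. Higher dimensions are treated in \cite{robertstweedie,jarner}.

Heavier tails can be accommodated by proposing larger moves far from the origin. Livingstone \cite{livingstone} calls this the \emph{Position-dependent Random Walk Metropolis} (PDRWM). His main result \cite[Proposition 2]{livingstone} gives growth rates of the proposal variance for which the chain is geometrically ergodic. The proof divides the line into five regions, and estimates their contributions using moment generating functions of truncated Gaussians, Gaussian tail bounds and Taylor expansions of the acceptance rate. A second pass, with a further subdivision, deals with heavy tails. We know of no other proof. The later criteria of Roy \& Zhang \cite{roy} require a bounded proposal covariance, and so do not apply.

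In this article we give a short proof of the whole result. The main observation is that bounding the acceptance rate by the \emph{square root} of the Hastings ratio makes the drift integrand at most $e^{z^2/4}$, where $z$ is the standard Gaussian proposal noise. This bound is integrable against the law of $z$ and does not involve the current state. It is therefore enough to take a limit with $z$ fixed, and no uniform error estimates are needed.

The other ingredients have precedents. The form of the Lyapunov function is that of \cite{livingstone}. Pairing each outward move with the corresponding inward one is due to \cite{mengersen}, and is also used in \cite{livingstone}. Letting the acceptance rate absorb the growth of the Lyapunov function is familiar from the RWM \cite{robertstweedie,jarner}. Closest in method is Kamatani \cite{kamatani}, who passes to the limit inside the drift integral and then uses symmetry, for the mixed preconditioned Crank--Nicolson algorithm. There the proposal is reversible with respect to an explicit measure, which leads to a bounded integrand. Our Gaussian bound takes the place of that property.

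Section \ref{sec:markov} recalls the drift criterion, and Section \ref{sec:pdrwm} specialises it to the PDRWM. The results are stated in Section \ref{sec:1d}, discussed in Section \ref{sec:discussion} and proved in Appendix \ref{app:proofs}. We write $\pi(x)$ for the Lebesgue density of $\pi(\cdot)$, $\phi$ for the standard Gaussian density, and $\wedge$ and $\vee$ for minimum and maximum.

\section{Markov Chains \& Geometric Ergodicity}
\label{sec:markov}

Let $P$ be a transition kernel on $\R$ with invariant distribution $\pi(\cdot)$, and put $PV(x):=\int V(y)P(x,dy)$. The chain is \emph{geometrically ergodic} if there are $\rho<1$ and a finite function $M$ such that
\[
\|P^n(x,\cdot)-\pi(\cdot)\|_{TV}\leq M(x)\rho^n
\]
for all $n$ and $\pi$-almost every $x$. A set $C$ is \emph{small} if there are $m\geq1$, $\varepsilon>0$ and a probability measure $\nu(\cdot)$ with $P^m(x,\cdot)\geq\varepsilon\nu(\cdot)$ for all $x\in C$.

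Our proofs use one result from Markov chain theory, the standard drift criterion on which \cite{livingstone} also relies. See \cite[Theorem 15.0.1]{meyn} or \cite[Theorem 9]{robertsrosenthal}.

\begin{Theorem}\label{thm:drift}
(Meyn \& Tweedie). Let $P$ be $\pi$-irreducible and aperiodic, with invariant distribution $\pi(\cdot)$. If
\[
PV\leq\lambda V+K\,\mathbb{I}_C
\]
for a measurable $V:\R\to[1,\infty)$, a small set $C$ and constants $\lambda<1$ and $K<\infty$, then the chain is geometrically ergodic.
\end{Theorem}

\section{Position-dependent Random Walk Metropolis}
\label{sec:pdrwm}

Fix a step size $h>0$ and a measurable function $G:\R\to(0,\infty)$, and set $\sigma(x):=\sqrt{h/G(x)}$. From the state $x$ the PDRWM proposes
\[
y=x+\sigma(x)z,\qquad z\sim\mathcal{N}(0,1).
\]
Denote the proposal kernel by $Q$ and its density by $q(y|x)$. The chain moves to $y$ with probability $\alpha(x,y)$ and otherwise remains at $x$, where
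\begin{equation}\label{eqn:alpha}
\alpha(x,y)=1\wedge\frac{\pi(y)}{\pi(x)}R,\qquad
R:=\frac{q(x|y)}{q(y|x)}=\tau e^{(1-\tau^2)z^2/2},\qquad
\tau:=\frac{\sigma(x)}{\sigma(y)}.
\end{equation}
We work throughout under the local regularity conditions of \cite{livingstone}.\footnote{In \cite{livingstone} the function $G$ is bounded above, and bounded below on a central interval, which we understand to cover the region where $G$ is not given by a power law. Up to null sets this is necessary. For $x$ in a compact set the probability of moving is at most $\int\{\sigma(x)^{-1}\wedge c\,\pi(y)\}\,dy$ for a constant $c$, and this vanishes as $\sigma(x)\to\infty$. Geometric ergodicity fails if the probability of moving has essential infimum zero \cite{robertstweedie}.}

\begin{Assumption}\label{ass:local}
On each compact set, $\pi(x)$ and $G(x)$ are bounded away from $0$ and $\infty$.
\end{Assumption}

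This takes care of everything in Theorem \ref{thm:drift} except the tails. Let $C=[-L,L]$ with $L>0$. The density of accepted moves,
\[
\alpha(x,y)q(y|x)=q(y|x)\wedge\frac{\pi(y)q(x|y)}{\pi(x)},
\]
is positive everywhere and bounded away from zero on $C\times C$. Hence the chain is $\pi$-irreducible and aperiodic, and $C$ is small. If $1\leq V(x)\leq e^{c(1+|x|)}$ for some $c$, as will be true of both our choices of $V$, then $PV\leq V+QV$ is bounded on $C$, because $\sigma$ is. Taking $L$ large, we see that the chain is geometrically ergodic as soon as
\begin{equation}\label{eqn:drift}
\frac{PV(x)}{V(x)}-1=\int D_x(z)\phi(z)\,dz,\qquad
D_x(z):=\left[\frac{V(y)}{V(x)}-1\right]\alpha(x,y),
\end{equation}
has a negative upper limit as $|x|\to\infty$.

\section{Results in one dimension}
\label{sec:1d}

We use the tail conditions of \cite{livingstone}, merging the exponential case $\beta=1$ with the heavier case $\beta<1$.

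\begin{Assumption}\label{ass:tails}
There is a $t>0$ such that one of the following holds whenever $|y|>|x|>t$.
\begin{enumerate}
\item $\pi(y)/\pi(x)\leq\exp\{-a(|y|^\beta-|x|^\beta)\}$, where $a>0$ and $\beta\in(0,1]$ are constants.
\item $\pi(y)/\pi(x)\leq(|x|/|y|)^p$, where $p>1$ is a constant.
\end{enumerate}
\end{Assumption}

The first result is Livingstone's theorem, with one endpoint added.

\begin{Proposition}\label{prop:main}
Let Assumptions 1 and 2.1 hold, and suppose that $G(x)\propto|x|^{-\gamma}$ for $|x|>r$, where $r<\infty$ and
\[
2(1-\beta)\leq\gamma<2.
\]
Then for every $h>0$ the PDRWM is geometrically ergodic.
\end{Proposition}

Taking $\beta=1$ gives the first part of \cite[Proposition 2]{livingstone}, in which $\gamma\in[0,2)$. Taking $\beta<1$ gives the second part, which is stated there for $\gamma\in(2(1-\beta),2)$.

Each restriction on $\gamma$ has one role in the proof. The upper one makes a typical jump negligible compared with $|x|$, so that the proposal is symmetric in the limit. The lower one makes the jump long enough for the decay of $\pi(x)$ to be felt across it.

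When $\gamma=2$ the jumps are comparable with $|x|$. Inward and outward moves can still be paired, this time by inverting the ratio $y/x$. This gives the following complement, which is not needed for Proposition \ref{prop:main}.

\begin{Proposition}\label{prop:quadratic}
Let Assumptions 1 and 2.2 hold, and suppose that $G(x)\propto|x|^{-2}$ for $|x|>r$, where $r<\infty$. Then for every $h>0$ the PDRWM is geometrically ergodic.
\end{Proposition}

An early arXiv version of \cite{livingstone} states a result of this kind for sufficiently small $h$. The revised version discusses the case only informally.

\section{Discussion}
\label{sec:discussion}

The proof of Proposition \ref{prop:main} is short because the acceptance rate is retained for every move that increases $|x|$, including jumps into the opposite tail. All such moves are then covered by one inequality. This also matters for correctness. In \cite{livingstone} the contribution of $y\leq0$, for $V(x)=e^{s|x|}$, is estimated by replacing $\alpha$ with $1$. The resulting bound is
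\[
e^{-sx}\int_{-\infty}^0e^{s|y|}Q(x,dy)=e^{-2sx+s^2\sigma(x)^2/2}\,\Phi\!\left(s\sigma(x)-\frac{x}{\sigma(x)}\right),
\]
where $\Phi$ is the standard Gaussian distribution function. When $\gamma>1$ this diverges as $x\to\infty$ for every $s>0$, so the acceptance rate cannot be discarded there.

The argument gives a little more than is stated. When $\gamma>2(1-\beta)$ it yields $\limsup_{|x|\to\infty}PV(x)/V(x)\leq1/2$, reflecting that in the limit inward proposals are accepted and outward ones rejected. An exact power law is also unnecessary. If $|x|^\gamma G(x)$ merely converges to a positive constant, then $\tau\leq2$ for outward moves from distant states, and the only change is a factor $\sqrt2$ in the dominating function.

\appendix
\section{Proofs}
\label{app:proofs}

The hypotheses are preserved when $\pi$ and $G$ are reflected about the origin, so in both proofs it suffices to let $x\to+\infty$ in \eqref{eqn:drift}. For $|x|>r$ we have $\sigma(x)=b|x|^{\gamma/2}$ with a constant $b>0$.

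\begin{proof}[Proof of Proposition \ref{prop:main}]
Take $V(x)=e^{a|x|^\beta/4}$ and $x>r\vee t$. With $y=x+\sigma(x)z$, put
\[
w:=\exp\left(-\tfrac a4\left||y|^\beta-x^\beta\right|\right)\in(0,1].
\]
If $|y|>x$, then $V(y)/V(x)=1/w$ and $\pi(y)/\pi(x)\leq w^4$, so $1\wedge u\leq\sqrt u$ gives $\alpha(x,y)\leq w^2\sqrt R$. If $t<|y|<x$, then $V(y)/V(x)=w$ and $\pi(y)\geq\pi(x)$, so $\alpha(x,y)\geq1\wedge R$. Thus
\begin{equation}\label{eqn:key}
D_x(z)\leq
\begin{cases}
w(1-w)\sqrt R & \text{if } |y|>x,\\
-(1-w)(1\wedge R) & \text{if } t<|y|<x.
\end{cases}
\end{equation}
When $|y|>x$ we have $\tau\leq1$, and so $R\leq e^{z^2/2}$ by \eqref{eqn:alpha}. When $|y|\leq x$ we have $D_x(z)\leq0$. Hence $D_x(z)\leq e^{z^2/4}$ for all $z$, and $\int e^{z^2/4}\phi(z)\,dz<\infty$.

Now fix $z\neq0$ and let $x\to\infty$. Since $\gamma<2$ we have $y/x\to1$, so $\tau\to1$ and $R\to1$. Eventually the first line of \eqref{eqn:key} applies if $z>0$, and the second if $z<0$. By the mean value theorem
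\[
|y^\beta-x^\beta|\sim\beta x^{\beta-1}|y-x|=\beta b|z|\,x^{\beta-1+\gamma/2}.
\]
The last exponent is non-negative by hypothesis. So $w\to e^{-\kappa|z|}$, where $\kappa=a\beta b/4$ if the exponent is zero, and $\kappa=\infty$ (meaning $w\to0$) otherwise. Applying Fatou's lemma to $e^{z^2/4}-D_x(z)\geq0$, and pairing $z$ with $-z$, gives
\[
\limsup_{x\to\infty}\int D_x(z)\phi(z)\,dz
\leq\int_0^\infty\left[e^{-\kappa z}(1-e^{-\kappa z})-(1-e^{-\kappa z})\right]\phi(z)\,dz
=-\int_0^\infty(1-e^{-\kappa z})^2\phi(z)\,dz.
\]
This is negative, as required.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:quadratic}]
Take $V(x)=(1\vee|x|)^k$ with $k=(p-1)/2$, and $x>1\vee r\vee t$. Write the proposal as $y=ux$, so that $u$ has the $\mathcal{N}(1,b^2)$ density $g$. Then
\[
\frac{PV(x)}{V(x)}-1=\int\left[\frac{V(ux)}{V(x)}-1\right]\alpha(x,ux)g(u)\,du,
\]
and the integrand is at most the integrable function $|u|^kg(u)$.

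Fix $u\notin\{0,\pm1\}$. Once $|u|x>1\vee r\vee t$ we have $V(ux)/V(x)=|u|^k$, $q(ux|x)=g(u)/x$ and $q(x|ux)=g(1/u)/(|u|x)$. Therefore
\[
\alpha(x,ux)g(u)=g(u)\wedge\frac{\pi(ux)}{\pi(x)}\frac{g(1/u)}{|u|}.
\]
Put $m(u):=g(u)\wedge|u|^{-p-1}g(1/u)>0$. By Assumption 2.2 the last display is at most $m(u)$ if $|u|>1$, and at least $m(u)$ if $|u|<1$. In either case the integrand is at most $(|u|^k-1)m(u)$.

Since $m(1/u)=|u|^{2k+2}m(u)$, the substitution $u\mapsto1/u$ shows that
\[
\int_{|u|>1}(|u|^k-1)m(u)\,du=\int_{-1}^1|u|^k(1-|u|^k)m(u)\,du.
\]
Fatou's lemma now gives
\[
\limsup_{x\to\infty}\frac{PV(x)}{V(x)}-1\leq\int(|u|^k-1)m(u)\,du=-\int_{-1}^1(1-|u|^k)^2m(u)\,du<0.\qedhere
\]
\end{proof}

\end{document}
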